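\documentclass[onecolumn,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\mathrm{trace}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\pat}{\mathrm{pat}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Exact Price of Thresholding in the Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Graphical Lasso (GL) can be solved by thresholding the sample correlation matrix and completing the result, provided that certain conditions on the data are met. This paper asks how much is lost when they are not. We measure an estimate by its gain, the amount by which it lowers the GL objective below that of the empty graph. We prove that, for every correlation matrix of every dimension and every regularization coefficient $\lambda\in(0,1)$, an estimate computed from the thresholded matrix alone attains at least the fraction $\big(2\lambda/(1+\lambda)\big)^2$ of the optimal gain. We then show that this constant is exact for every $\lambda$: no estimate supported on the thresholded graph can guarantee more. As a consequence, the known closed-form solutions for acyclic structures and for sign-consistent chordal structures always capture at least $4/9$ of the optimal gain when $\lambda\ge 1/2$. As $\lambda\to0$, the constant remains asymptotically exact even if the thresholded graph is required to be chordal.
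\end{abstract}

\section{Introduction}

Sparse graphical models give a compact description of high-dimensional data, and the Graphical Lasso (GL) \cite{Yuan07,Banerjee08,Friedman08} is a standard tool for fitting them. Since the GL has a variable for every pair of coordinates, it is expensive at a large scale. A much cheaper procedure is to discard all pairs whose sample correlation is below the regularization coefficient in magnitude, and to fit a model on the graph that remains.

The two procedures are closely related. Mazumder and Hastie \cite{Mazumder12} and Witten, Friedman and Simon \cite{Witten11} proved that their graphs always have the same connected components. Sojoudi \cite{Sojoudi16} gave conditions under which the graphs coincide. Fattahi and Sojoudi \cite{Fattahi19} found such conditions in terms of the data. They also obtained a formula that solves the GL for acyclic graphs under these conditions, and whose error on other sparse graphs is controlled by the girth. Fattahi, Zhang and Sojoudi \cite{Chordal17} extended the closed-form solution to chordal graphs through maximum determinant matrix completion, and treated non-chordal graphs numerically in \cite{Zhang18}. Thresholding has also been analyzed as a statistical screening rule \cite{Luo14}. The equivalence conditions in \cite{Fattahi19,Chordal17,Zhang18} require the discarded entries to stay away from the threshold by a sufficient margin, so a single entry can violate them. To our knowledge, the loss caused by thresholding has not been bounded for arbitrary data.

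\subsection{Problem Formulation}

Let $\Sigma$ be a $d\times d$ correlation matrix, that is, a positive semidefinite matrix with unit diagonal. It may be singular. For $\lambda\in(0,1)$, the GL is the problem
\begin{equation}\label{eq:gl}
\underset{S\succ0}{\text{minimize}}\quad f(S)=-\log\det S+\tr(\Sigma S)+\lambda\|S\|_*,
\end{equation}
where $\|S\|_*=\sum_{i\ne j}|S_{ij}|$. Its solution is denoted by $S^{\opt}$. The best diagonal matrix for \eqref{eq:gl} is the identity, which represents the empty graph, and $f(I_d)=d$. We define the \emph{gain} of an estimate $S$ as
\begin{equation}
\Gamma(S)=f(I_d)-f(S).
\end{equation}
Ratios of gains are unaffected by adding uncorrelated variables to the data. In contrast, the relative gap $(f(S)-f(S^{\opt}))/f(S^{\opt})$ can be made arbitrarily small in this way.

Let $\G$ be the thresholded graph, whose edges are the pairs $i\neq j$ with $|\Sigma_{ij}|>\lambda$. We study the following question: \emph{what fraction of the optimal gain can always be attained on $\G$?} It is not evident that this fraction is bounded away from zero, because the GL may use a quadratic number of pairs outside $\G$.

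We show that the answer is exactly
\begin{equation}\label{eq:rho}
\rho(\lambda)=\left(\frac{2\lambda}{1+\lambda}\right)^2 .
\end{equation}
First, we prove that this fraction is attained with no assumption on the dimension, the graph, or the distance of the entries from the threshold. This gives approximation guarantees for the closed-form solutions of \cite{Fattahi19,Chordal17} in cases where they do not solve the GL. Second, we construct correlation matrices showing that \eqref{eq:rho} cannot be increased for any $\lambda$. Finally, we show that chordality of $\G$ does not improve the leading term $4\lambda^2$ as $\lambda\to0$.

{\bf Notations:} For index sets $U$ and $U'$, the corresponding submatrix of $X$ is $X_{UU'}$. The determinant of an empty matrix is 1. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. We write $|X|$ for the entrywise absolute value, $\circ$ for the entrywise product, and $\mathbf 1$ for the all-ones vector.

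\section{Preliminaries}

This section defines the estimates associated with thresholding and records the duality facts used later.

\subsection{Thresholded estimates}

As in \cite{Fattahi19}, the \emph{residue} $\Sigma^{\res}$ has the entries $\Sigma_{ij}-\lambda\,\mathrm{sign}(\Sigma_{ij})$ on the edges of $\G$, and is zero elsewhere, including on the diagonal.

\begin{definition}
Let $S^{\pat}$ minimize $f$ over all $S\succ0$ whose off-diagonal entries vanish outside $\G$. Let the {\bf thresholded estimate} $S^{\thr}$ minimize $f$ over those matrices in this set that also satisfy $S_{ij}\Sigma_{ij}\le0$ on every edge of $\G$. The gains of $S^{\thr}$, $S^{\pat}$ and $S^{\opt}$ are denoted by
\[
\Gamma^{\thr}\le\Gamma^{\pat}\le\Gamma^{\opt}.
\]
\end{definition}

All three minimizers exist and are unique. Indeed, $f$ is strictly convex, and the inequalities $\tr(\Sigma S)\ge\lambda\,\tr(\Sigma S)\ge\lambda\,\tr(S)-\lambda\|S\|_*$ show that its sublevel sets are compact. On the feasible set defining $S^{\thr}$, one has
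\begin{equation}\label{eq:smooth}
f(S)=-\log\det S+\tr\big((I_d+\Sigma^{\res})S\big).
\end{equation}
Hence $S^{\thr}$ depends only on $\Sigma^{\res}$, and solves a smooth convex problem with one variable for each vertex and edge of $\G$. Sign-constrained problems of this type are studied in \cite{Slawski15,Lauritzen22}.

\subsection{Max-det completion and sign-consistency}

Regard the entries of $I_d+\Sigma^{\res}$ on the diagonal and on $\G$ as specified, and suppose that they have a positive definite completion. Then the completion with maximum determinant is unique, and its inverse $\hat S$ minimizes the right-hand side of \eqref{eq:smooth} over all $S\succ 0$ supported on $\G$ \cite{Grone84}. The matrix $I_d+\Sigma^{\res}$ is called \emph{sign-consistent} if $\hat S_{ij}\Sigma_{ij}<0$ on every edge \cite{Fattahi19}. When $\G$ is chordal with treewidth $w$, a recursive formula gives $\hat S$ in $\mathcal O(w^3d)$ operations \cite{Andersen13,Chordal17}. When $\G$ is acyclic, the completion exists and sign-consistency is automatic \cite{Grone84,Fattahi19}.

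\subsection{Duality}

The next two lemmas are versions of the standard duality for the GL \cite{Banerjee08}.

\begin{lemma}\label{lem:kkt}
The matrices $V=(S^{\opt})^{-1}$ and $W=(S^{\thr})^{-1}$ have unit diagonals and satisfy
\begin{align}
&\Gamma^{\opt}=-\log\det V, && |V_{ij}-\Sigma_{ij}|\le\lambda\quad\text{for all } i\ne j,\\
&\Gamma^{\thr}=-\log\det W, && \mathrm{sign}(\Sigma_{ij})\,W_{ij}\ge|\Sigma_{ij}|-\lambda\quad\text{on the edges of }\G.\label{eq:W}
\end{align}
\end{lemma}

\begin{proof}
The statements about the entries are the first-order optimality conditions. Both feasible sets are cones. Optimality under scaling gives $\tr(\Sigma S)+\lambda\|S\|_*=d$ at each minimizer, and hence $\Gamma(S)=\log\det S$.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $S\succ0$, and let $Y\succ0$ have unit diagonal. If
\begin{equation}\label{eq:weak}
S_{ij}Y_{ij}\le S_{ij}\Sigma_{ij}+\lambda|S_{ij}|\qquad\text{for all } i\ne j,
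\end{equation}
then $\Gamma(S)\le-\log\det Y$.
\end{lemma}

\begin{proof}
We have $f(S)\ge-\log\det S+\tr(YS)\ge d+\log\det Y$.
\end{proof}

\section{Main Results}

We begin with a small instance in which thresholding and the GL disagree.

\begin{example}
Let $\lambda=0.1$ and
\[
\Sigma=\begin{bmatrix}1&0.6&-0.1\\0.6&1&0.6\\-0.1&0.6&1\end{bmatrix}.
\]
The graph $\G$ is a path, and the optimality conditions give
\[
S^{\thr}=\frac13\begin{bmatrix}4&-2&0\\-2&5&-2\\0&-2&4\end{bmatrix},\qquad
S^{\opt}=\frac12\begin{bmatrix}3&-2&1\\-2&4&-2\\1&-2&3\end{bmatrix}.
\]
The GL selects the pair $(1,3)$, which thresholding discards. The gains are $\Gamma^{\thr}=\log(16/9)$ and $\Gamma^{\opt}=\log 2$, so about $83\%$ of the optimal gain is retained.
\end{example}

\subsection{A Guarantee for Arbitrary Correlation Matrices}

\begin{theorem}\label{thm:main}
For every $d$, every $d\times d$ correlation matrix $\Sigma$ and every $\lambda\in(0,1)$,
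\begin{equation}
\Gamma^{\thr}\ \ge\ \left(\frac{2\lambda}{1+\lambda}\right)^2\Gamma^{\opt}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For instance, the guaranteed fraction is $1/4$ at $\lambda=1/3$, $4/9$ at $\lambda=1/2$, and about $0.9$ at $\lambda=0.9$. The theorem also provides the certificate
\[
f(S^{\thr})-f(S^{\opt})\le\frac{(1-\lambda)(1+3\lambda)}{4\lambda^2}\,\log\det S^{\thr},
\]
which can be evaluated without inspecting any discarded entry of $\Sigma$.

The proof converts the matrix $W$ of Lemma~\ref{lem:kkt} into a matrix to which Lemma~\ref{lem:weak} applies. Let $W=FF^\top$ be a Cholesky factorization, and consider
\[
\frac{\lambda W+\Sigma\circ(|F||F|^\top)}{1+\lambda}.
\]
This matrix is within $\lambda$ of $\Sigma$ outside $\G$, and its determinant is at least $\det W$ by the concavity of $\log\det$ and Oppenheim's inequality \cite{Oppenheim30}. However, its entries on $\G$ may be too small by the factor $c=(1+\lambda)/(2\lambda)$. Multiplying the off-diagonal part of $F$ by $c$ restores them, and multiplies $-\log\det$ by $c^2$ to leading order. Most of the work lies in removing the higher-order errors.

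\begin{corollary}\label{cor:closed}
Suppose that one of the following conditions holds:
\begin{itemize}
\item {\bf Condition i:} $\G$ is acyclic.
\item {\bf Condition ii:} $\G$ is chordal, and $I_d+\Sigma^{\res}$ has a positive definite completion and is sign-consistent.
\end{itemize}
Then the closed-form estimate $\hat S$ satisfies $\Gamma(\hat S)\ge\rho(\lambda)\,\Gamma^{\opt}$.
\end{corollary}

\begin{proof}
In both cases $\hat S$ minimizes the right-hand side of \eqref{eq:smooth} on $\G$ and obeys the sign constraints. Therefore $\hat S=S^{\thr}$.
\end{proof}

Thus, the margin requirement in \cite[Condition 1-iii]{Chordal17} can be removed at the cost of a factor that depends only on $\lambda$. In the range $\lambda\ge1/2$ considered in \cite[Theorem 3]{Chordal17}, this factor is at least $4/9$.

Theorem~\ref{thm:main} also compares the fitted distributions. Let $P_S$ be the centered Gaussian law with inverse covariance $S$, and let $\mathrm{KL}$ denote the Kullback--Leibler divergence.

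\begin{corollary}
For every correlation matrix,
$\mathrm{KL}(P_{S^{\opt}}\,\|\,P_{S^{\thr}})\le(1-\rho(\lambda))\,\mathrm{KL}(P_{S^{\opt}}\,\|\,P_{I_d})$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:kkt},
$2\,\mathrm{KL}(P_{S^{\opt}}\|P_S)=\tr(VS)-\log\det(VS)-d\le\Gamma^{\opt}-\Gamma(S)$,
with equality at $S=I_d$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Positive semidefiniteness of $\Sigma$ cannot be dropped. Take $\Sigma_{1j}=\lambda+\epsilon<1$ and $\Sigma_{jk}=-\lambda$ for distinct $j,k>1$, where $(d-1)\epsilon^2>1$. Then $\G$ is a star and $\Gamma^{\thr}$ is finite. On the other hand, $f(I_d+t\mathbf u\mathbf u^\top)\to-\infty$ as $t\to\infty$ for $\mathbf u=(1,-\epsilon,\dots,-\epsilon)$.
\end{remark}

\subsection{Exactness of the Constant}

The next theorem shows that the constant is optimal, even if the sign constraints are removed.

\begin{theorem}\label{thm:sharp}
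For every $\lambda\in(0,1)$,
\begin{equation}
\inf\frac{\Gamma^{\thr}}{\Gamma^{\opt}}=\inf\frac{\Gamma^{\pat}}{\Gamma^{\opt}}=\left(\frac{2\lambda}{1+\lambda}\right)^2,
\end{equation}
where the infima are over all correlation matrices, of any dimension, for which $\G$ has an edge.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

In the extremal examples, a large group of variables is linked to a much smaller group. About half of the links have correlation slightly above $\lambda$, and the others have correlation $-\lambda$. Thresholding sees only the former, and fits them with a single weak common factor. This factor violates the dual constraints of the GL on the negative links. The links are arranged so that satisfying both kinds of constraints multiplies $-\log\det$ by nearly $1/\rho(\lambda)$. A variant of the construction has a chordal thresholded graph.

\begin{theorem}\label{thm:chordal}
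Let $\rho_{\mathrm{ch}}(\lambda)$ be the infimum of $\Gamma^{\pat}/\Gamma^{\opt}$ over all correlation matrices for which $\G$ is chordal and has an edge. For $0<\lambda\le1/4$,
\begin{equation}
\frac{4\lambda^2}{(1+\lambda)^2}\le\rho_{\mathrm{ch}}(\lambda)\le4\lambda^2\,\frac{1+\sqrt\lambda+\lambda}{1-\sqrt\lambda}.
\end{equation}
In particular, $\rho_{\mathrm{ch}}(\lambda)/\rho(\lambda)\to1$ as $\lambda\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Conclusions}

Earlier work identified conditions under which thresholding reproduces the GL. This paper determined what remains true without them: the thresholded matrix always yields the fraction $(2\lambda/(1+\lambda))^2$ of the optimal gain, and no larger fraction can be guaranteed on the thresholded graph. Thresholding is therefore a constant-factor approximation in every dimension when $\lambda$ is bounded away from zero. For small $\lambda$, it can miss almost all of the gain, even on chordal graphs. These are worst-case statements about the objective, and they do not concern recovery of the support. The exact value of $\rho_{\mathrm{ch}}(\lambda)$ for fixed $\lambda$ is left open, as is the dependence of the worst case on the dimension and the treewidth.

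\begin{thebibliography}{17}

\bibitem{Yuan07}
M.~Yuan and Y.~Lin, ``Model selection and estimation in the Gaussian graphical model,'' \emph{Biometrika}, vol.~94, pp. 19--35, 2007.

\bibitem{Banerjee08}
O.~Banerjee, L.~El~Ghaoui, and A.~d'Aspremont, ``Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data,'' \emph{J. Mach. Learn. Res.}, vol.~9, pp. 485--516, 2008.

\bibitem{Friedman08}
J.~Friedman, T.~Hastie, and R.~Tibshirani, ``Sparse inverse covariance estimation with the graphical lasso,'' \emph{Biostatistics}, vol.~9, pp. 432--441, 2008.

\bibitem{Mazumder12}
R.~Mazumder and T.~Hastie, ``Exact covariance thresholding into connected components for large-scale graphical lasso,'' \emph{J. Mach. Learn. Res.}, vol.~13, pp. 781--794, 2012.

\bibitem{Witten11}
D.~M. Witten, J.~H. Friedman, and N.~Simon, ``New insights and faster computations for the graphical lasso,'' \emph{J. Comput. Graph. Statist.}, vol.~20, pp. 892--900, 2011.

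\bibitem{Sojoudi16}
S.~Sojoudi, ``Equivalence of graphical lasso and thresholding for sparse graphs,'' \emph{J. Mach. Learn. Res.}, vol.~17, no. 115, pp. 1--21, 2016.

\bibitem{Fattahi19}
S.~Fattahi and S.~Sojoudi, ``Graphical lasso and thresholding: Equivalence and closed-form solutions,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019, arXiv:1708.09479.

\bibitem{Chordal17}
S.~Fattahi, R.~Y. Zhang, and S.~Sojoudi, ``Sparse inverse covariance estimation for chordal structures,'' arXiv:1711.09131, 2017.

\bibitem{Zhang18}
R.~Y. Zhang, S.~Fattahi, and S.~Sojoudi, ``Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion,'' in \emph{Proc. ICML}, 2018, arXiv:1802.04911.

\bibitem{Luo14}
S.~Luo, R.~Song, and D.~Witten, ``Sure screening for Gaussian graphical models,'' arXiv:1407.7819, 2014.

\bibitem{Slawski15}
M.~Slawski and M.~Hein, ``Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields,'' \emph{Linear Algebra Appl.}, vol. 473, pp. 145--179, 2015.

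\bibitem{Lauritzen22}
S.~Lauritzen and P.~Zwiernik, ``Locally associated graphical models and mixed convex exponential families,'' \emph{Ann. Statist.}, vol.~50, 2022, arXiv:2008.04688.

\bibitem{Grone84}
R.~Grone, C.~R. Johnson, E.~M. S\'a, and H.~Wolkowicz, ``Positive definite completions of partial Hermitian matrices,'' \emph{Linear Algebra Appl.}, vol.~58, pp. 109--124, 1984.

\bibitem{Andersen13}
M.~S. Andersen, J.~Dahl, and L.~Vandenberghe, ``Logarithmic barriers for sparse matrix cones,'' \emph{Optim. Methods Softw.}, vol.~28, pp. 396--423, 2013.

\bibitem{Oppenheim30}
A.~Oppenheim, ``Inequalities connected with definite Hermitian forms,'' \emph{J. London Math. Soc.}, vol.~5, pp. 114--119, 1930.

\bibitem{Fujishige80}
S.~Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol.~5, pp. 186--196, 1980.

\bibitem{Tropp15}
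J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, pp. 1--230, 2015.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout this appendix, $W=(S^{\thr})^{-1}$. Define the constants
\begin{gather*}
c=\frac{1+\lambda}{2\lambda},\qquad \kappa=\frac{1-\lambda}{1+\lambda},\qquad \theta=\frac{\lambda}{1+\lambda},\qquad \nu=(1-\theta)(1-\kappa^2),\\
\gamma=\theta+\nu=1-(1-\theta)\kappa^2,\qquad M=\sqrt{\theta(1+c^2)},\qquad \eta=\frac{2(M-1)}{c^2-1}.
\end{gather*}
The following identities are immediate and will be used freely:
\begin{gather*}
2\theta=1-\kappa=\frac1c,\qquad 1-\theta=\frac\theta\lambda=\frac{1+\kappa}2,\qquad c\sqrt\nu=\frac{\sqrt\theta}{\lambda},\\
c^2-1=c^2\kappa(2-\kappa),\qquad M^2=1+\frac{\kappa^2}{2(1-\kappa)}.
\end{gather*}

\begin{lemma}\label{lem:const}
We have $-\log\gamma\le(c^2-1)\eta$ and $M\eta\le1-\kappa^2$.
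\end{lemma}

\begin{proof}
Multiplying out gives $M^2\gamma=1+\kappa^4/4$. Hence $-\log\gamma\le2\log M\le2(M-1)$. Moreover,
\[
M\eta\le\frac{2(M^2-1)}{c^2-1}=\frac{c-1}{c(c+1)}\le\frac1c=1-\kappa\le1-\kappa^2.\qedhere
\]
\end{proof}

For an ordering $\pi$ of $\{1,\dots,d\}$, let $F=F^\pi$ be the Cholesky factor of $W$ in that ordering. Thus $W=FF^\top$, $F_{ii}>0$, and $F_{ik}=0$ if $k$ comes after $i$. The rows of $F$ are unit vectors. The next lemma separates a strongly dependent set of variables and spreads the remaining dependence evenly. Its argument is the usual one for densest subsets and polymatroid bases (cf.\ \cite{Fujishige80}).

\begin{lemma}\label{lem:order}
There exist a partition $\{1,\dots,d\}=H\cup L$ and a random ordering $\pi$, in which $H$ always precedes $L$, such that
\[
\eta|H|\le-\log\det W_{HH},\qquad \E\big[-\log F_{ii}^2\big]\le\eta\quad\text{for all } i\in L.
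\]
\end{lemma}

\begin{proof}
Put $\varphi(U)=-\log\det W_{UU}$, let $H$ maximize $\varphi(U)-\eta|U|$, and let $L$ be its complement. Comparison with the empty set gives the first claim. Maximality also gives $\varphi(H\cup U)-\varphi(H)\le\eta|U|$ for all $U\subseteq L$.

Given weights $\omega_i\ge0$ on $L$, list $H$ first and then $L$ by decreasing weight. Each set $U_t=\{i\in L:\omega_i>t\}$ is an initial segment of $L$, so
\[
\sum_{i\in L}\omega_i\big(-\log F_{ii}^2\big)=\int_0^\infty\big(\varphi(H\cup U_t)-\varphi(H)\big)\,dt\le\eta\sum_{i\in L}\omega_i .
\]
The minimax theorem for the finite game between orderings and elements of $L$ yields the required distribution.
\end{proof}

Fix such a partition and distribution. Define $q_i\ge0$ and $e_i$ by
\[
q_i^2=\begin{cases}1,& i\in H,\\ \E[1-F_{ii}^2],& i\in L,\end{cases}\qquad e_i=(c^2-1)q_i^2 .
\]
For $i\in L$, we have
\begin{equation}\label{eq:light}
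q_i^2\le\E[-\log F_{ii}^2]\le\eta,\qquad e_i\le2(M-1).
\end{equation}

Call a pair $\{i,j\}$ of distinct indices \emph{active} if it is an edge of $\G$ and $S^{\opt}_{ij}\Sigma_{ij}<0$, and \emph{inactive} otherwise. Choose unit vectors $\mathbf s_i\in\R^d$ with $\langle\mathbf s_i,\mathbf s_j\rangle=\Sigma_{ij}$. Choose unit vectors $\mathbf y,\mathbf y'\in\R^2$ with $\langle\mathbf y,\mathbf y'\rangle=c^{-2}$. Set $\mathbf y_{ik}=\mathbf y'$ if $k\in L$ and $\{i,k\}$ is an inactive pair, and $\mathbf y_{ik}=\mathbf y$ otherwise.

We assign to each index $i$ a vector $\mathbf z_i$. It has one block $\mathbf z_i^{\pi,k}\in\R^2\oplus\R^d$ for each ordering $\pi$ and index $k$, and one further block $\mathbf z_i^0\in\R^d$:
\begin{equation}\label{eq:z}
\mathbf z_i^{\pi,k}=\begin{cases}
\dfrac{F_{ii}}{\sqrt{1+c^2}}\,\big(c\,\mathbf y,\ \mathbf s_i\big), & k=i\in L,\\[3mm]
c\,\big(\sqrt\theta\,F_{ik}\,\mathbf y_{ik},\ \sqrt\nu\,|F_{ik}|\,\mathbf s_i\big), &\text{otherwise,}
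\end{cases}
\qquad
\mathbf z_i^0=c\,\kappa\sqrt{1-\theta}\;q_i\,\mathbf s_i .
\end{equation}
The inner product is
$\langle\mathbf z_i,\mathbf z_j\rangle=\E\sum_k\langle\mathbf z_i^{\pi,k},\mathbf z_j^{\pi,k}\rangle+\langle\mathbf z_i^0,\mathbf z_j^0\rangle$.
Since $\theta+\nu+(1-\theta)\kappa^2=1$, we have $\|\mathbf z_i\|^2=c^2q_i^2+(1-q_i^2)=1+e_i$ for every $i$. Therefore,
\begin{equation}
Y_{ij}=\frac{\langle\mathbf z_i,\mathbf z_j\rangle}{\sqrt{(1+e_i)(1+e_j)}}
\end{equation}
defines a correlation matrix $Y$. The next two lemmas bound its determinant and its entries.

\begin{lemma}\label{lem:det}
The matrix $Y$ is positive definite, and $-\log\det Y\le-c^2\log\det W$.
\end{lemma}

\begin{proof}
Let $Y^\pi$ be the Gram matrix of the vectors $(1+e_i)^{-1/2}(\mathbf z_i^{\pi,k})_k$. Then $Y\succeq\E\,Y^\pi$. All vectors that precede $i$ in $\pi$ vanish in block $i$. Hence the distance of the $i$th vector from their span is at least the length of its own block $i$. The square of this length is $\gamma F_{ii}^2$ for $i\in H$, and $F_{ii}^2/(1+e_i)$ for $i\in L$. It follows that
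\[
\det Y^\pi\ge\gamma^{|H|}\det W\prod_{i\in L}(1+e_i)^{-1}>0 .
\]
The function $\log\det$ is monotone and concave. Together with Lemma~\ref{lem:const}, this gives
\[
-\log\det Y\le-\log\det W+(c^2-1)\Big(\eta|H|+\sum_{i\in L}q_i^2\Big).
\]
By Lemma~\ref{lem:order} and \eqref{eq:light}, the last bracket is at most
$-\log\det W_{HH}+\E\sum_{i\in L}(-\log F_{ii}^2)=-\log\det W$.
\end{proof}

\begin{lemma}\label{lem:entries}
The matrices $S=S^{\opt}$ and $Y$ satisfy \eqref{eq:weak}.
\end{lemma}

\begin{proof}
Fix $i\ne j$, and let $T=\{i,j\}\cap L$. Put
\[
C=\E\sum_{k\notin T}|F_{ik}F_{jk}|,\qquad \Delta=q_iq_j-C,\qquad
D=\E\sum_{k\in T}F_{ik}F_{jk},\qquad \bar D=\E\sum_{k\in T}|F_{ik}F_{jk}| .
\]
The Cauchy--Schwarz inequality gives $\Delta\ge0$. Let $\mu=c^2$ if the pair is active, and $\mu=1$ otherwise. From \eqref{eq:z},
\begin{equation}\label{eq:inner}
\langle\mathbf z_i,\mathbf z_j\rangle
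=c^2\theta\Big[\E\sum_{k\notin T}F_{ik}F_{jk}\langle\mathbf y_{ik},\mathbf y_{jk}\rangle+\frac{\Sigma_{ij}}{\lambda}(C+\kappa^2\Delta)\Big]
+\frac\theta M\Big[\mu D+\frac{\Sigma_{ij}}\lambda\bar D\Big].
\end{equation}
The first bracket comes from the blocks $k\notin T$ and the block $0$. The second comes from the blocks $k\in T$.

\smallskip
\emph{Case 1: the pair is inactive.} In each bracket of \eqref{eq:inner}, the absolute value of the first term is at most $\lambda$ times the coefficient of $\Sigma_{ij}$. Thus $Y_{ij}=g\Sigma_{ij}+h$ with $|h|\le\lambda g$. Here $g$ is the inner product of the two nonnegative vectors of coefficients that multiply $\mathbf s_i$ in $\mathbf z_i/\|\mathbf z_i\|$ and $\mathbf s_j$ in $\mathbf z_j/\|\mathbf z_j\|$. These vectors have length at most 1, so $0\le g\le1$. For an inactive pair, $S_{ij}\Sigma_{ij}+\lambda|S_{ij}|\ge0$. Consequently,
\[
S_{ij}Y_{ij}\le g\,(S_{ij}\Sigma_{ij}+\lambda|S_{ij}|)\le S_{ij}\Sigma_{ij}+\lambda|S_{ij}| .
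\]

For an active pair, write $\sigma=\mathrm{sign}(\Sigma_{ij})$ and $x=|\Sigma_{ij}|-\lambda>0$. Then \eqref{eq:weak} is equivalent to $\sigma Y_{ij}\ge x$. Let
\[
A=\E\sum_{k\notin T}\max\{\sigma F_{ik}F_{jk},0\}\in[0,C].
\]
By \eqref{eq:W},
\begin{equation}\label{eq:x}
x\le\sigma W_{ij}=2A-C+\sigma D .
\end{equation}

\emph{Case 2: the pair is active and meets $H$.} Say $j\in H$, and write $q=q_i$. Row $j$ of $F$ is supported on $H$. Hence $D=\bar D=0$, and $\mathbf y_{ik}=\mathbf y_{jk}=\mathbf y$ in all nonzero terms of \eqref{eq:inner}. By \eqref{eq:x}, we have $x\le2A-C\le C\le q\le1$. With $t=q-x$, this gives
\[
C+\kappa^2\Delta=(1-\kappa^2)C+\kappa^2q\ge x+\kappa^2t .
\]
Furthermore, $\sqrt{1+e_j}=c$, and $q\le 1$ implies $\sqrt{1+e_i}\le1+(c-1)q=c(1-\kappa+\kappa q)$. Therefore,
\[
(1-\kappa+\kappa q)\,\sigma Y_{ij}\ge\theta\Big[x+\Big(1+\frac x\lambda\Big)(x+\kappa^2t)\Big].
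\]
Subtract $(1-\kappa+\kappa q)x$ from the right-hand side. Using $1-\theta-\kappa=\theta$ and $\kappa-(1-\theta)\kappa^2=\theta\kappa(2+\kappa)$, the difference equals
\[
\theta\big[\kappa^2t(1-x)-2\kappa xt+x^2\big].
\]
Since $1-x\ge t\ge0$, this is at least $\theta(\kappa t-x)^2\ge0$. Hence $\sigma Y_{ij}\ge x$.

\smallskip
\emph{Case 3: the pair is active and lies in $L$.} The larger of $e_i,e_j$ is at most $2(M-1)$ by \eqref{eq:light}, and the smaller is at most $\sqrt{e_ie_j}$. Thus
\begin{equation}\label{eq:norm}
\sqrt{(1+e_i)(1+e_j)}\le1+\frac{e_i+e_j}2\le M+\frac{c^2-1}{2}\,(C+\Delta).
\end{equation}
We have $\langle\mathbf y_{ik},\mathbf y_{jk}\rangle\in\{c^{-2},1\}$. Hence $\sigma$ times the expectation displayed in \eqref{eq:inner} is at least $c^{-2}A-(C-A)$. Since $\bar D\ge\sigma D$ and $\theta(1+c^2)=M^2$, we obtain
\[
\sigma\langle\mathbf z_i,\mathbf z_j\rangle\ge M^2A+M\sigma D+c^2\theta\kappa^2\Delta+c^2(1-\theta)\,x\,(C+\kappa^2\Delta)+\frac{1-\theta}M\,x\bar D .
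\]
By \eqref{eq:x}, $\sigma D\ge x-A$. This implies $M^2A+M\sigma D\ge Mx$ and $\bar D\ge x-C$. Combining these bounds with \eqref{eq:norm} gives
\begin{align*}
&\frac2{c^2}\Big(\sigma\langle\mathbf z_i,\mathbf z_j\rangle-x\sqrt{(1+e_i)(1+e_j)}\Big)\\
&\qquad\ge(1-\kappa)\kappa^2\Delta+(1+\kappa)x(C+\kappa^2\Delta)+\frac{(1-\kappa)(1-\kappa^2)}M\,x(x-C)-\kappa(2-\kappa)\,x(C+\Delta).
\end{align*}
The coefficient of $xC$ on the right is $1-\kappa+\kappa^2-(1-\kappa)(1-\kappa^2)/M$, which is nonnegative. The coefficient of $x\Delta$ is $\kappa^3-2\kappa(1-\kappa)$. Hence the right-hand side is at least
\[
(1-\kappa)\Big[\kappa^2\Delta+\frac{1-\kappa^2}M\,x^2-2\kappa x\Delta\Big].
\]
Finally, $\Delta\le q_iq_j\le\eta\le(1-\kappa^2)/M$ by \eqref{eq:light} and Lemma~\ref{lem:const}. The last bracket is therefore at least $\Delta(\kappa-x)^2\ge0$, and $\sigma Y_{ij}\ge x$.
\end{proof}

\textit{Proof of Theorem~\ref{thm:main}:} Lemmas~\ref{lem:weak} and \ref{lem:entries} give $\Gamma^{\opt}\le-\log\det Y$. By Lemmas~\ref{lem:det} and \ref{lem:kkt}, this is at most $-c^2\log\det W=c^2\,\Gamma^{\thr}$. Since $c^2=1/\rho(\lambda)$, the theorem follows.\hfill$\blacksquare$

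\section{Proofs of Theorems~\ref{thm:sharp} and \ref{thm:chordal}}\label{app:sharp}

The notation introduced in Appendix~\ref{app:main} is not used here. Both theorems rest on the following configuration of vectors.

\begin{lemma}\label{lem:design}
Let $p\in(0,1)$ be rational and let $\delta>0$. There exist disjoint sets $\mathcal A$ and $\mathcal B$ of sizes $n$ and $m$, a positive integer $N$, a matrix $\Theta\in\{0,\pm1\}^{\mathcal A\times\mathcal B}$, and unit vectors $\xi_i$ for $i\in\mathcal A\cup\mathcal B$, with the following properties.
\begin{itemize}
\item[(a)] We have $m\le\delta n$. Each row of $\Theta$ has $N$ nonzero entries, and at least $nN/2$ entries of $\Theta$ equal $1$.
\item[(b)] If $\Theta_{ab}\ne0$, then $\langle\xi_a,\xi_b\rangle=\sqrt p\,\Theta_{ab}$. All other pairs of distinct indices satisfy $|\langle\xi_i,\xi_j\rangle|\le p+\delta$.
\item[(c)] With $\Omega=|\Theta|$,
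\[
m\,\|\Omega+p^{-1/2}\Theta\|^2\le(1+\delta)nN^2,\qquad m\|\Theta\|^2\le p\,nN^2,\qquad\|\Theta\mathbf 1\|^2\le\delta\,nN^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $N$ so that $K=pN$ is an integer, $K\ge2$, $p^{K/2}\le\delta$ and $1/N+1/K\le\delta/4$. An integer $t$ will be taken large at the end.

\smallskip
\emph{Step 1: the matrix.} Let $\mathbb V$ be the vector space over $\mathbb F_2$ with two kinds of coordinates:
\begin{itemize}
\item a coordinate $(\ell,T)$ for each set $T\subseteq\{1,\dots,N\}$ of size $K+1$ and each $\ell\in T$;
\item a \emph{free} coordinate $(\ell,s)$ for each $1\le\ell\le N$ and $1\le s\le t$.
\end{itemize}
For $J\subseteq\{1,\dots,N\}$, let $U_J$ consist of the vectors supported on coordinates whose first index is in $J$. The spaces $U_\ell=U_{\{\ell\}}$ have a common size $r$, which tends to infinity with $t$. Let $z_T$ be the indicator vector of $\{(\ell,T):\ell\in T\}$. The vectors $z_T$ have disjoint supports. Let $Z$ be their span.

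If $|J|\le K$, then no $T$ is contained in $J$, so $Z\cap U_J=\{0\}$. Hence there is a unique character $\chi_J:Z+U_J\to\{\pm1\}$ that equals $1$ on $U_J$ and $-1$ at every $z_T$. Extend $\chi_J$ by zero to $\mathbb V$. For $u\in\mathbb V$, let $\phi_{J,u}\in\R^{\mathbb V}$ be the function $\chi_J(u+\cdot)$ scaled to unit length. If $J\subseteq J'$ and $|J'|\le K$, then $\chi_{J'}$ agrees with $\chi_J$ on $Z+U_J$, and therefore
\begin{equation}\label{eq:phi}
\langle\phi_{J,u},\phi_{J',v}\rangle=r^{-(|J'|-|J|)/2}\,\chi_{J'}(u+v).
\end{equation}

Let $\mathcal A$ be a set of representatives of the cosets of $Z$. Let $\mathcal B$ consist of the pairs $(\ell,v)$, where $v$ ranges over a set of representatives of the cosets of $Z+U_\ell$. Define
\[
(\Theta_0)_{a,(\ell,v)}=\chi_{\{\ell\}}(a+v),\qquad\Omega=|\Theta_0| .
\]
Each row has $N$ nonzero entries and each column has $r$. Thus $mr=nN$ and $\|\Omega\|^2=Nr$. Since $K\ge2$, we have $(Z+U_\ell)\cap(Z+U_{\ell'})=Z$ for $\ell\ne\ell'$. Hence the supports of two distinct columns share at most one row.

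\smallskip
\emph{Step 2: the norm of $\Theta_0$.} Let $\mathcal F$ be the space of functions $g:\mathbb V\to\R$ with $g(u+z_T)=-g(u)$ for all $u$ and $T$. The functions $\phi_{\emptyset,a}$, $a\in\mathcal A$, form an orthonormal basis of $\mathcal F$. For fixed $\ell$, the functions $\phi_{\{\ell\},v}$, $(\ell,v)\in\mathcal B$, form an orthonormal basis of the $U_\ell$-invariant functions in $\mathcal F$. Let $\Pi_\ell$ be the orthogonal projection onto the latter space. By \eqref{eq:phi}, $\Theta_0\Theta_0^\top$ is the matrix of $r\sum_\ell\Pi_\ell$ on $\mathcal F$.

The characters of $\mathbb V$ that equal $-1$ at every $z_T$ form an orthogonal basis of $\mathcal F$. The projection $\Pi_\ell$ fixes such a character if it is trivial on $U_\ell$, and annihilates it otherwise. Since $z_T\in U_T$, none of these characters is trivial on $K+1$ of the spaces $U_\ell$. We conclude that
\begin{equation}\label{eq:Theta}
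\|\Theta_0\|^2\le Kr .
\end{equation}

\emph{Step 3: the vectors.} Let $J$ be a uniformly random subset of $\{1,\dots,N\}$ of size $K$. Define $\xi_a$ and $\xi_{(\ell,v)}$ to be the random vectors $\phi_{J,a}$ and $p^{-1/2}1_{\{\ell\in J\}}\phi_{J,v}$, with the inner product $\E\langle\cdot,\cdot\rangle$. They have unit length, and \eqref{eq:phi} gives
\begin{gather*}
\langle\xi_a,\xi_{a'}\rangle=\E\,\chi_J(a+a'),\qquad
\langle\xi_a,\xi_{(\ell,v)}\rangle=\sqrt p\;\E\big[\chi_J(a+v)\mid\ell\in J\big],\\
\langle\xi_{(\ell,v)},\xi_{(\ell',v')}\rangle=\E\big[1_{\{\ell'\in J\}}\,\chi_J(v+v')\mid\ell\in J\big].
\end{gather*}
The second expression equals $\sqrt p\,(\Theta_0)_{a,(\ell,v)}$ whenever this entry is nonzero. The third is at most $p$ in absolute value when $\ell\ne\ell'$. All remaining pairs are covered by the following claim: if $|J_0|\le1$ and $u\notin Z+U_{J_0}$, then
\[
\Pr\big(u\in Z+U_J\mid J_0\subseteq J\big)\le p+p^{K/2}.
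\]
To prove it, note that $u\in Z+U_J$ holds exactly when the free coordinates $u_{(\ell,s)}$ vanish for $\ell\notin J$ and, for each $T$, the value $u_{(\ell,T)}$ is constant over $\ell\in T\setminus J$. Also, given $J_0\subseteq J$, any $j$ prescribed elements outside $J_0$ all lie in $J$ with probability at most $p^j$. If $u_{(\ell,s)}\ne0$ for some free coordinate with $\ell\notin J_0$, the event forces $\ell\in J$ and has probability at most $p$. Otherwise, for some $T$, the values $u_{(\ell,T)}$ split $T\setminus J_0$ into two nonempty parts, and the event forces one part to lie in $J$. The larger part has at least $K/2$ elements, which proves the claim. Thus (b) holds for $\Theta_0$.

\smallskip
\emph{Step 4: the signs.} We take $\Theta=D_1\Theta_0D_2$ for diagonal sign matrices $D_1$ and $D_2$, and multiply each $\xi_i$ by its sign. This preserves (b) and \eqref{eq:Theta}, and \eqref{eq:Theta} gives the second bound in (c). Write
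\[
X=\frac{\Omega^\top\Omega}{Nr}=\frac{I_m}N+X',\qquad P=\frac{\Theta_0^\top\Theta_0}{Kr}=\frac{I_m}K+P' .
\]
Then $0\preceq X,P\preceq I_m$ and $\|X'\|,\|P'\|\le1$. By Step~1, each row of $X'$ or $P'$ has at most $Nr$ nonzero entries, each of magnitude at most $1/(Kr)$. Its squared length is therefore $\mathcal O(1/r)$. Here and below, the implied constants depend only on $N$ and $K$.

We use the following inequality \cite[Theorem 4.1.1]{Tropp15}. For fixed $m\times m$ matrices $B_k$ and independent uniform signs $\varepsilon_k$,
\[
\E\Big\|\sum_k\varepsilon_kB_k\Big\|\le\sqrt{2v\log(2m)},\qquad
v=\max\Big\{\Big\|\sum_kB_kB_k^\top\Big\|,\Big\|\sum_kB_k^\top B_k\Big\|\Big\}.
\]
A product $Q^\top DR$ with a random diagonal sign matrix $D$ is such a sum. Its parameter $v$ is at most $\max\{\|Q\|^2,\|R\|^2\}$ times the largest squared length of a row of $Q$ or $R$. Since $m\le Nr^N$, we can choose $D_1$ and $D_2$ with
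\[
\|\Omega^\top D_1\Theta_0\|=\mathcal O\big(\sqrt{r\log r}\big),\qquad\|X'D_2P'\|=\mathcal O\big(\sqrt{(\log r)/r}\big).
\]
After replacing $D_1$ by $-D_1$ if necessary, at least half of the nonzero entries of $\Theta$ equal $1$. As $m/n=N/r$, property (a) holds for large $t$.

Put $\tilde P=D_2PD_2=\Theta^\top\Theta/(Kr)$. For large $t$,
\[
\|X\tilde P\|\le\frac1N+\frac1K+\|X'D_2P'\|\le\frac\delta3 .
\]
Since $X^2\preceq X$ and $\tilde P^2\preceq\tilde P$, the largest eigenvalue $\mu$ of $X+\tilde P$ satisfies $\mu^2\le\mu+2\delta/3$. Hence $\mu\le1+2\delta/3$, and for large $t$,
\[
\|\Omega+p^{-1/2}\Theta\|^2\le Nr\mu+2p^{-1/2}\|\Omega^\top\Theta\|\le(1+\delta)Nr .
\]
This is the first bound in (c). Finally, $X\mathbf 1=\mathbf 1$, so
$\|\Theta\mathbf 1\|^2=Kr\,\mathbf 1^\top X\tilde P\,\mathbf 1\le\delta Krm\le\delta nN^2$.
\end{proof}

We now turn this configuration into a correlation matrix. Let $\epsilon>0$ satisfy $p+\delta+\epsilon/2<\lambda$. Suppose that $\alpha_1,\alpha_2,\beta_1,\beta_2\ge0$ satisfy
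\begin{equation}\label{eq:param}
\alpha_1^2+\beta_1^2\le1,\quad\alpha_2^2+\beta_2^2\le1,\quad
\alpha_1\alpha_2\sqrt p=\lambda+\frac\epsilon2,\quad\beta_1\beta_2=\frac\epsilon2,\quad\beta_1^2\le\frac\epsilon2 .
\end{equation}
Let $\Sigma$ be the Gram matrix of the vectors $(\alpha_1\xi_a,\beta_1)$, $a\in\mathcal A$, and $(\alpha_2\xi_b,\beta_2)$, $b\in\mathcal B$, with its diagonal entries raised to 1. Then $\Sigma$ is a correlation matrix, and
\[
\Sigma_{ab}=\lambda+\epsilon\quad\text{if }\Theta_{ab}=1,\qquad\Sigma_{ab}=-\lambda\quad\text{if }\Theta_{ab}=-1 .
\]
Every other off-diagonal entry with an index in $\mathcal A$ has magnitude at most $p+\delta+\epsilon/2<\lambda$. Thus the edges of $\G$ that meet $\mathcal A$ are exactly the pairs with $\Theta_{ab}=1$. By Lemma~\ref{lem:kkt}, the matrix $V=(S^{\opt})^{-1}$ satisfies
\begin{equation}\label{eq:V}
V_{ab}\ge\epsilon\quad\text{if }\Theta_{ab}=1,\qquad V_{ab}\le0\quad\text{if }\Theta_{ab}=-1 .
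\end{equation}

\begin{lemma}\label{lem:two}
Let $\tau\in(\epsilon,1)$, and suppose that $|\Sigma_{bb'}-\tau^2|\le\lambda$ for every edge of $\G$ inside $\mathcal B$. Then
\begin{equation}\label{eq:up}
\Gamma^{\pat}\le-n\big[\log(1-\epsilon^2/\tau^2)+\delta\log(1-\tau^2)\big].
\end{equation}
Furthermore, every matrix $\Psi\in\R^{\mathcal A\times\mathcal B}$ satisfies
\begin{equation}\label{eq:low}
\Big(\sum_{a,b}\Psi_{ab}V_{ab}\Big)^2\le\Gamma^{\opt}\cdot\tr(\Psi V_{\mathcal B\mathcal B}\Psi^\top).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf u$ equal $\epsilon/\tau$ on $\mathcal A$ and $\tau$ on $\mathcal B$, and put $Y=\mathbf u\mathbf u^\top+\mathrm{diag}(1-\mathbf u_i^2)$. Then $|Y_{ij}-\Sigma_{ij}|\le\lambda$ on every edge of $\G$, so \eqref{eq:weak} holds for $S=S^{\pat}$. Since $\det Y\ge\prod_i(1-\mathbf u_i^2)$ and $m\le\delta n$, Lemma~\ref{lem:weak} gives \eqref{eq:up}.

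Next, write $V$ as the Gram matrix of unit vectors $\mathbf v_i$. Let $\mathbf w_a$ be the projection of $\mathbf v_a$ onto the span of $\{\mathbf v_b:b\in\mathcal B\}$. Gram--Schmidt orthogonalization, starting with $\mathcal B$, shows that $\det V\le\prod_a(1-\|\mathbf w_a\|^2)$. Hence $\Gamma^{\opt}\ge\sum_a\|\mathbf w_a\|^2$. Now \eqref{eq:low} follows by applying the Cauchy--Schwarz inequality to
$\sum_{a,b}\Psi_{ab}V_{ab}=\sum_a\langle\mathbf w_a,\sum_b\Psi_{ab}\mathbf v_b\rangle$.
\end{proof}

\textit{Proof of Theorem~\ref{thm:sharp}:} By Theorem~\ref{thm:main}, it suffices to show that $\inf\Gamma^{\pat}/\Gamma^{\opt}\le\rho(\lambda)$. Fix a rational $p\in(\lambda^2,\lambda)$ and a number $\tau\in(0,1)$. Take
\[
\alpha_1^2=\alpha_2^2=\frac{\lambda+\epsilon/2}{\sqrt p},\qquad\beta_1^2=\beta_2^2=\frac\epsilon2 .
\]
For small $\epsilon$ and $\delta$, we have $p+\delta+\epsilon/2<\lambda$, the conditions \eqref{eq:param} hold, and $\G$ has no edge inside $\mathcal B$. Hence \eqref{eq:up} applies.

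In \eqref{eq:low}, take $\Psi=\Omega+p^{-1/2}\Theta$. Its entries equal $1+p^{-1/2}$ where $\Theta_{ab}=1$, are negative where $\Theta_{ab}=-1$, and vanish elsewhere. By \eqref{eq:V} and Lemma~\ref{lem:design},
\[
\sum_{a,b}\Psi_{ab}V_{ab}\ge\frac{\epsilon(1+p^{-1/2})\,nN}2,\qquad
\tr(\Psi V_{\mathcal B\mathcal B}\Psi^\top)\le m\|\Psi\|^2\le(1+\delta)nN^2 .
\]
Consequently,
\[
\frac{\Gamma^{\pat}}{\Gamma^{\opt}}\le\frac{4(1+\delta)}{(1+p^{-1/2})^2}\cdot\frac{-\log(1-\epsilon^2/\tau^2)-\delta\log(1-\tau^2)}{\epsilon^2}.
\]
Let $\delta\to0$, then $\epsilon\to0$, and finally $\tau\to1$ and $p\to\lambda^2$. The right-hand side tends to $4/(1+1/\lambda)^2=\rho(\lambda)$.\hfill$\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{thm:chordal}:} The lower bound follows from Theorem~\ref{thm:main}. For the upper bound, fix a rational $p\in(\lambda^{3/2},\lambda)$ and put $\tau=(1-\sqrt\lambda)^{1/2}$. Take
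\[
\alpha_1=\frac{\lambda+\epsilon/2}{\lambda^{1/4}\sqrt p},\qquad\beta_1=\frac\epsilon{2\tau},\qquad\alpha_2=\lambda^{1/4},\qquad\beta_2=\tau .
\]
For small $\epsilon$ and $\delta$, we have $p+\delta+\epsilon/2<\lambda$, and \eqref{eq:param} holds. Distinct $b,b'\in\mathcal B$ satisfy
\[
|\Sigma_{bb'}-\tau^2|\le\sqrt\lambda\,(p+\delta)\le\lambda^{3/2}.
\]
In particular, \eqref{eq:up} applies. Since $\lambda\le1/4$, we also get $\Sigma_{bb'}\ge3/8>\lambda$. Thus $\mathcal B$ is a clique of $\G$ and $\mathcal A$ is an independent set, so $\G$ is chordal.

Put $\zeta=\sqrt\lambda+\lambda+\lambda^{3/2}$. Lemma~\ref{lem:kkt} gives $V_{bb'}\ge1-\zeta$ for all $b,b'\in\mathcal B$. Write $V_{\mathcal B\mathcal B}$ as the Gram matrix of unit vectors $\mathbf v_b$, and let $\bar{\mathbf v}$ be their mean. Then $\sum_b\|\mathbf v_b-\bar{\mathbf v}\|^2=m(1-\|\bar{\mathbf v}\|^2)\le m\zeta$. By the triangle inequality and Lemma~\ref{lem:design}(c),
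\[
\tr(\Theta V_{\mathcal B\mathcal B}\Theta^\top)^{1/2}\le\|\Theta\mathbf 1\|+\|\Theta\|\sqrt{m\zeta}\le N\sqrt n\,\big(\sqrt\delta+\sqrt{p\zeta}\big).
\]
On the other hand, \eqref{eq:V} gives $\sum_{a,b}\Theta_{ab}V_{ab}\ge\epsilon nN/2$. Taking $\Psi=\Theta$ in \eqref{eq:low}, we obtain
\[
\Gamma^{\opt}\ge\frac{n\epsilon^2}{4\big(\sqrt\delta+\sqrt{p\zeta}\big)^2}.
\]
Divide \eqref{eq:up} by this bound, and let $\delta\to0$, then $\epsilon\to0$, and then $p\to\lambda^{3/2}$. This yields
\[
\rho_{\mathrm{ch}}(\lambda)\le\frac{4\lambda^{3/2}\zeta}{\tau^2}=4\lambda^2\,\frac{1+\sqrt\lambda+\lambda}{1-\sqrt\lambda},
\]
as claimed.\hfill$\blacksquare$

\end{document}
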